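\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Time versus Per-Node Messages for Leader Election\\ at Diameter Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{load} of a distributed algorithm is the largest number of messages that one node sends or receives. Emek, Kutten, Rafael and Taubenfeld showed how to trade time for load in randomized implicit leader election on complete graphs, and observed that no such trade-off exists on the double star, which has diameter three. We determine how much of the trade-off survives at diameter two, in synchronous anonymous networks of known size $n$.

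For every fixed number of rounds $T\ge2$, the optimal exponent of $n$ in the load is exactly $1/\lfloor T/2\rfloor$. Our main result is the lower bound: for every $\eta>0$, no $T$-round algorithm with error $o(1)$ has load $O(n^{1/\lfloor T/2\rfloor-\eta})$ on all diameter-two graphs, even with unbounded messages. A weighted form of tree intersection achieves load $O(n^{1/\lfloor T/2\rfloor}\log^2n)$ on all these graphs in the \textsf{CONGEST} model, with high probability. Without a time limit, the optimal worst-case load for error $1/n$ is $\Theta(\log n)$. The lower bounds hold for infinitely many $n$.
\end{abstract}

\section{Introduction}

In \emph{implicit} leader election, exactly one node must end up as the leader, and the other nodes need not learn who it is. The problem is usually measured by its time and its total number of messages. Emek, Kutten, Rafael and Taubenfeld~\cite{EKRT} recently studied a third measure, the per-node message complexity, which we call the \emph{load}. On the complete graph, their tree-intersection algorithm has load $O(\ell)$ and takes $O(\log_\ell n)$ rounds, for a branching factor $\ell\ge 2$. They also point out an obstacle to generalizing it. In a double star, the two centers are overloaded however much time is allowed. They ask which broader classes of graphs admit such a trade-off, and they ask for lower bounds.

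The complete graph has diameter one and the double star has diameter three. This paper treats the case in between. A graph of diameter two may have very unequal degrees, small conductance, and a node through which all traffic between two halves must pass. The known randomized algorithm for this class~\cite{CPR,SBM} lets each candidate write to all its neighbors, so its load is linear in the worst case. The known lower bound of $\Omega(n)$ messages in total~\cite{CPR} forces only a constant load.

We show that a trade-off exists on every diameter-two graph, and that it is necessarily worse than on complete graphs in two respects (Table~\ref{tab:results}). First, constant load is lost. With error $1/n$, the best possible load is $\Theta(\log n)$. Second, short executions are more expensive. For fixed $h$, the load needed in $2h$ rounds is, up to a factor $n^{o(1)}$, the \emph{square} of the load achieved in~\cite{EKRT}, and one more round does not improve the exponent. For instance, three rounds require almost linear load, while four rounds allow $O(\sqrt n\log^2n)$.

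\begin{table}[htbp]
\centering
\caption{The load of implicit leader election when $n$ is known. Here $h\ge1$ and $\eta>0$ are arbitrary constants. Upper bounds hold with high probability. Lower bounds are for the worst graph in the class and for infinitely many $n$. The $\Omega(\log n)$ bound assumes error at most $1/n$, and the other two assume error $o(1)$.}
\label{tab:results}
\medskip
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|l|}
\hline
\textbf{Diameter} & \textbf{Rounds} & \textbf{Upper bound} & \textbf{Lower bound} & \textbf{Reference}\\ \hline
1 & $2h$ & $O((n\log n)^{1/(2h)})$ & & \cite{EKRT}\\ \hline
1 & $O(\log n)$ & $O(1)$ & & \cite{EKRT}\\ \hline
2 & $2h$ or $2h+1$ & $O(n^{1/h}\log^2n)$ & $n^{1/h-\eta}$ & Theorems \ref{thm:main}, \ref{thm:upper}\\ \hline
2 & unrestricted & $O(\log n)$ & $\Omega(\log n)$ & Theorems \ref{thm:floor}, \ref{thm:upper}\\ \hline
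3 & unrestricted & & $\Omega(n)$ & \cite{EKRT}; Section \ref{sec:floor}\\ \hline
\end{tabular}
\end{table}

The main difficulty lies in the time lower bound. The usual argument finds two potential leaders with disjoint views and concludes that they decide independently. In our range of parameters, a node can hear from a constant fraction of the network, and the views of distant nodes overlap. We use a network of many cliques, every two of which share one node. We prove that the parts of a clique seen from the outside carry almost no \emph{common} information, although they overlap. What remains is randomness shared between pairs of cliques, and that is too weak to single out a winner.

The upper bound faces a different difficulty. Trees of a prescribed size will not do, because a tree large enough to leave a dense part of one graph overloads a high-degree node in another. We instead let a token at a node of degree $d$ count in proportion to $1/d$, and grow each tree until its total is about one. Two such trees meet with constant probability, and each delivers only $O(1)$ messages in expectation to any given node.

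Section~\ref{sec:model} defines the model. Section~\ref{sec:floor} proves the logarithmic lower bound, and Section~\ref{sec:lower} proves the main lower bound. Section~\ref{sec:upper} presents the algorithm. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:discussion} lists what remains open.

\section{Model and Preliminaries}\label{sec:model}

\noindent\textbf{Communication Model.}
The network is a simple undirected graph on $n$ nodes. We write $d(v)$ for the degree of $v$, and $N[v]$ for the set consisting of $v$ and its neighbors. Nodes are anonymous, start together, have private coins, and know $n$ and their own degree. A node addresses its edges by ports $1,\dots,d(v)$. The assignment of neighbors to ports is fixed before the coins are tossed and is unknown to the nodes. In each synchronous round, a node sends at most one message per port, receives the messages sent to it in that round, and computes.

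Our algorithm uses $O(\log n)$-bit messages (\textsf{CONGEST}). The lower bounds allow messages of any size, and allow the algorithm to be designed for the particular graph. We write $\log$ for $\log_2$.

\medskip\noindent\textbf{Complexity Measures.}
The load of an execution is the maximum, over the nodes, of the number of messages sent plus the number received. A \emph{$(T,L,\delta)$-algorithm} for a graph $G$ has the following guarantee for every port numbering of $G$. With probability at least $1-\delta$, all nodes terminate within $T$ rounds, exactly one of them terminates as the leader, and the load is at most $L$. Here $L$ is a positive integer, and $T=\infty$ means that there is no time limit. \emph{With high probability} (w.h.p.) means with probability at least $1-1/n$ for all large $n$.

Anonymous nodes can draw identifiers from $[n^4]$ that are distinct except with probability $n^{-2}$. Up to this change in $\delta$, our lower bounds therefore also cover algorithms that are given arbitrary distinct identifiers from $[n^4]$.

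\medskip\noindent\textbf{Tail Bounds.}
For a binomial variable $X$ with mean $\mu$, we use $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\mu$, and $\Pr[X\le\mu/2]\le e^{-\mu/8}$~\cite{MU}.

\medskip\noindent\textbf{Lazy Executions.}
An algorithm may choose its ports adaptively and may draw conclusions from silence. To handle both, we fix in advance a sparse random graph that contains all communication. Given $L$, deal each node $v$ an independent \emph{card} with four independent parts:
\begin{itemize}
\item the coins of $v$;
\item a uniformly random ordering of its ports;
\item a tie-breaker, uniform in $[0,1]$;
\item a \emph{list}, consisting of the first $\min\{L,d(v)\}$ entries of a uniformly random ordering of its neighbors.
\end{itemize}
The \emph{list graph} joins two nodes if either appears in the list of the other.

In the \emph{lazy execution} of an algorithm, all ports start unassigned. Suppose that $v$ is about to send messages. If this would bring its count of sent and received messages above $L$, then $v$ \emph{freezes}: it sends nothing from now on and is not a leader. Otherwise, it takes the unassigned ports on which it wants to send, in increasing order, and assigns each to the first node of its list that has no port at $v$ yet. When messages are delivered, the senders that have no port at $v$ are taken in the order of their tie-breakers. Each gets the first unassigned port in the port ordering of $v$.

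\begin{lemma}[Lazy Execution]\label{lem:lazy}
Lazy executions have the following properties.
\begin{enumerate}
\item Lists never run out, and all messages travel along edges of the list graph.
\item The lazy execution on $G$ of a $(T,L,\delta)$-algorithm for $G$ elects exactly one leader within $T$ rounds with probability at least $1-\delta$.
\item The state of a node after round $t$ is determined by its ball of radius $t$ in the list graph and the cards in that ball. The rest of the network, including the names of list entries outside the ball, is immaterial.
\end{enumerate}
\end{lemma}

The proof is by deferred decisions and appears in Appendix~\ref{app:lazy}.

\section{A Logarithmic Lower Bound for Unrestricted Time}\label{sec:floor}

We start with a short application of Lemma~\ref{lem:lazy}. It shows that the constant load of~\cite{EKRT} does not extend even to regular graphs of diameter two. The argument is a per-node version of bridge crossing~\cite{KPPRT-JACM}, which was applied to two cliques with many bridges in~\cite{CPR}.

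\begin{theorem}[Logarithmic Load]\label{thm:floor}
Let $n=2m\ge4$, and let $G$ consist of two $m$-cliques joined by a perfect matching. For $\delta>0$, every $(\infty,L,\delta)$-algorithm for $G$ satisfies
\[
L\ge\min\left\{\frac n4,\ \frac14\ln\frac1{2\delta}\right\}.
\]
\end{theorem}

\begin{proof}
Assume $L\le n/4=m/2$. Every node has degree $m$. So the probability that no node lists its matching partner is $(1-L/m)^{2m}\ge e^{-4L}$. Condition on this event. No message crosses the matching, and the cards remain independent. The numbers of leaders in the two cliques are therefore independent and identically distributed. If each equals $i$ with probability $p_i$, their sum is one with probability $2p_0p_1\le1/2$. By Lemma~\ref{lem:lazy}, $\delta\ge e^{-4L}/2$.
\end{proof}

On the double star with two centers of degree $n/2$, the same proof gives $\delta\ge\frac12(1-2L/n)^2$ for $L<n/2$. This is a quantitative form of the obstacle described in~\cite{EKRT}, and gives the last row of Table~\ref{tab:results}.

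\section{The Time--Load Lower Bound}\label{sec:lower}

For $m\ge k\ge2$, let $G_{k,m}$ be the union of $k$ cliques of size $m$ in which every two cliques share exactly one node and no node lies in three cliques. The shared nodes are the \emph{hubs}. The graph has $n=km-\binom k2$ nodes, and its degrees are $m-1$ and $2m-2$. Two nonadjacent nodes lie in different cliques and are both adjacent to the hub of those cliques, so the diameter is two.

\subsection{An Informal Description of the Argument}

Suppose that $T\le2h+1$ and that $L^h$ is polynomially smaller than $n$.
\begin{enumerate}
\item \emph{The leader is close to few cliques.} A ball of radius $h$ in the list graph is a small part of a clique, so no node has many hubs within distance $h$. Divide the cliques into groups. Each group then has a constant probability of containing the leader at distance more than $h$ from all its exits.
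\item \emph{Such a leader sees little outside its group.} It may see its own group completely, but it sees at most $h$ steps beyond an exit.
\item \emph{Shallow views carry almost no common information.} We first deal the cards inside the cliques, and only then decide where the hubs are. Given the cards, a group's chance of electing such a leader turns out to depend almost only on its own cards. So with constant probability, all groups still have a constant chance at the same time.
\item \emph{Pairs cannot arbitrate.} The remaining randomness belongs to the hubs, and each hub is shared by at most two groups. To avoid two leaders, a group must in effect win a separate match against every other group. For some group this is exponentially unlikely in the number of groups, which contradicts the previous step.
\end{enumerate}

\subsection{How the Random Network Is Constructed}\label{sec:construction}

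\noindent\textbf{Parameters.}
Fix $\gamma\in(0,1)$ and let $J=\lceil2/\gamma\rceil$. Choose an integer $r\ge2$ so large that
\begin{equation}\label{eq:constants}
q:=\tfrac18(er)^{-J}\quad\text{satisfies}\quad 2^{1-r}\le q/2.
\end{equation}
Set
\[
k=rJ,\qquad \delta=\tfrac12(2q)^r\left(\frac q{2r}\right)^2\le\frac14 .
\]
These constants depend only on $\gamma$. Partition $[k]$ into \emph{groups} $\Gamma_1,\dots,\Gamma_r$ of size $J$.

Throughout this section, we consider a $(T,L,\delta)$-algorithm for $G_{k,m}$ with $2\le T<\infty$. We put $h=\lfloor T/2\rfloor$ and $D=8(L+\log n)$, and assume, toward a contradiction, that
\begin{equation}\label{eq:assume}
D^h\le n^{1-\gamma}.
\end{equation}
Then $h\le\log n$, and $L<m-1$ for large $m$. Also,
\[
\varepsilon:=D^h/m\le kn^{-\gamma}.
\]
All $o(1)$ terms in this section refer to $m\to\infty$ with $\gamma$ fixed. They are uniform in $T$, $L$ and the algorithm.

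\medskip\noindent\textbf{Sites and Their Cards.}
Start with $k$ \emph{disjoint} $m$-cliques $C_1,\dots,C_k$, whose vertices we call \emph{sites}. Deal a card $\xi_v$ to each site $v$. Let $\omega$ be the collection of all these cards, and let $H(\omega)$ be its list graph. Let $\omega_a$ be the part of $\omega$ in the cliques of $\Gamma_a$.

Call $\omega$ \emph{sparse} if every ball of radius $h$ in $H(\omega)$ has at most $D^h$ sites. The number of lists containing a given site is binomial with mean $L$. It is therefore below $6L+6\log n$, except with probability $n^{-6}$. If this holds at every site, then all degrees in $H(\omega)$ are at most $D-1$, and $\omega$ is sparse. Hence
\begin{equation}\label{eq:sparse}
\Pr[\omega\text{ is not sparse}]\le kmn^{-6}.
\end{equation}

\medskip\noindent\textbf{Anchors and Gluing.}
For each pair $\{i,j\}\subseteq[k]$, draw a variable $R_{ij}=R_{ji}$, independently of $\omega$ and of the other pairs. It has the following independent parts:
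\begin{itemize}
\item a uniform site of $C_i$ and a uniform site of $C_j$, called the \emph{anchors} of the pair;
\item coins, an ordering of $2m-2$ ports, and a tie-breaker, distributed as on a card;
\item a uniformly random word with $m-1$ letters $i$ and $m-1$ letters $j$.
\end{itemize}
To \emph{glue} the pair is to identify its two anchors, forming a hub. The hub takes its coins, port ordering and tie-breaker from $R_{ij}$. Its list is formed by reading the first $L$ letters of the word and taking, for each letter, the next entry from the list of the corresponding anchor.

A uniform interleaving of two independent uniform orderings is a uniform ordering. Thus, conditioned on any choice of distinct anchors, gluing all pairs produces a copy of $G_{k,m}$ with independent and correctly distributed cards. We call the lazy execution on this copy the \emph{full execution}.

\medskip\noindent\textbf{The Experiment of One Group.}
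Let $G_a$ be obtained by gluing only the pairs that meet $\Gamma_a$. A hub of $G_a$ is an \emph{exit} if exactly one of its two indices lies in $\Gamma_a$. A node is \emph{deep for $a$} if it lies in a clique of $\Gamma_a$ and its distance from every exit, in the list graph of $G_a$, exceeds $h$.

Let $E_a$ be the event that the anchors used in $G_a$ are distinct and that the lazy execution on $G_a$ elects, within $T$ rounds, at least one node that is deep for $a$. In this execution the nodes run the same program as on $G_{k,m}$, with the same value of $n$. By construction, $E_a$ depends only on $\omega$ and on the variables $R_{ij}$ whose pair meets $\Gamma_a$.

\subsection{Analysis}

Let $\mathcal S$ be the event that the following two conditions hold in $H(\omega)$: anchors of different pairs are at distance greater than $h$, and every site has fewer than $J$ anchors within distance $h$. In particular, all anchors are distinct on $\mathcal S$.

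\begin{lemma}[Anchors Are Spread Out]\label{lem:spread}
$\Pr[\mathcal S]=1-o(1)$.
\end{lemma}

\begin{proof}
Fix a sparse $\omega$. The anchors are independent, each clique has $k-1$ of them, and each falls into a given ball of radius $h$ with probability at most $\varepsilon$. So the first condition fails with probability at most $k^3\varepsilon=o(1)$. The second fails with probability at most $km(k\varepsilon)^J=O(n^{1-\gamma J})=o(1)$. Now use~\eqref{eq:sparse}.
\end{proof}

Let $O_a$ be the set of anchors used in $G_a$ that lie outside the cliques of $\Gamma_a$. Let $B_h(O_a)$ be the set of sites within distance $h$ of $O_a$ in $H(\omega)$.

\begin{lemma}[The View of a Deep Node]\label{lem:view}
\leavevmode
\begin{enumerate}
\item The event $E_a$ is determined by $\omega_a$, the variables $R_{ij}$ whose pair meets $\Gamma_a$, the set $B_h(O_a)$, and the cards on that set.
\item On $\mathcal S$, a node that is deep for $a$ has the same state after round $T$ in the execution on $G_a$ as in the full execution.
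\item On $\mathcal S\cap E_a\cap E_b$ with $a\ne b$, the full execution elects at least two leaders.
\end{enumerate}
\end{lemma}

\begin{proof}
In the list graph of $G_a$, consider a path of length at most $T\le2h+1$ from a deep node to a node outside the cliques of $\Gamma_a$. The path contains an exit, and reaches its last exit after at least $h+1$ steps. The rest of the path has at most $h$ steps. It starts at a site of $O_a$ and stays in the clique of that site. So the ball of radius $T$ around a deep node is contained in the union of $B_h(O_a)$ and the cliques of $\Gamma_a$.

The data in item 1 determine whether the anchors of $G_a$ are distinct. If they are, the data also determine the cards and the list graph on this union. Hence they determine the deep nodes and their balls of radius $T$. Item 1 follows from Lemma~\ref{lem:lazy}(3).

On $\mathcal S$, the union contains no anchor of a pair that is unglued in $G_a$. Gluing those pairs therefore leaves these balls and their cards unchanged, and item 2 follows from Lemma~\ref{lem:lazy}(3) as well. Finally, a node that lies in cliques of two different groups is an exit of both, so it is deep for neither. The nodes witnessing $E_a$ and $E_b$ are thus distinct, and item 3 follows from item 2.
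\end{proof}

\begin{lemma}[Every Group Has a Chance]\label{lem:chance}
For large $m$, we have $\Pr[E_a]\ge4q$ for every $a$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the event that $\mathcal S$ holds and the full execution elects exactly one leader $u$ within $T$ rounds. Lemmas~\ref{lem:lazy} and~\ref{lem:spread} give $\Pr[\mathcal U]\ge1-\delta-o(1)\ge1/2$. On $\mathcal U$, let $I\subseteq[k]$ index the cliques that contain a node within distance $h$ of $u$ in the list graph of the full execution.

We claim that $|I|\le J$. The segment of a path between two consecutive hubs lies in one clique. So on $\mathcal S$, no path of length at most $h$ contains two hubs. If $u$ is a hub, this gives $|I|=2\le J$. Otherwise, every hub within distance $h$ of $u$ is reached inside the clique of $u$. There are at most $J-1$ such hubs, and each adds one index to $I$. The claim follows.

The random construction and the event $\mathcal U$ are invariant under permutations of $[k]$. Given $\mathcal U$ and $|I|$, the set $I$ is therefore uniform among the sets of its size. Extending it at random to a set of size $J$ shows that
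\[
\Pr[I\subseteq\Gamma_a\mid\mathcal U]\ge\binom kJ^{-1}\ge(er)^{-J}=8q .
\]
If $I\subseteq\Gamma_a$, then $u$ is deep for $a$, and $E_a$ holds by Lemma~\ref{lem:view}(2).
\end{proof}

The next lemma is the core of the proof. It says that if a test explores $h$ steps from a few random sites, then its acceptance probability is nearly the same for almost all $\omega$. The explored set may be much larger than $\sqrt m$, so two independent runs of the test may well overlap.

\begin{lemma}[Shallow Views]\label{lem:variance}
Restrict attention to some of the disjoint cliques, and let $\omega$ denote their cards. Let $R$ be independent of $\omega$ and specify $s$ sites, called roots, each uniform in one of these cliques. Let $B_j$ be the set of sites within distance $j$ of the roots in $H(\omega)$. If $g(\omega,R)\in[0,1]$ is determined by $R$, $B_h$ and the cards on $B_h$, then
\[
\Var\bigl(\E[g\mid\omega]\bigr)\le\tfrac12(h+1)s\varepsilon+k^2m^2n^{-6}.
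\]
\end{lemma}

\begin{proof}
Number the sites $1,2,\dots$. For each site $v$, let $\xi'_v$ be a fresh independent card, and let $\omega^v$ be $\omega$ with $\xi_v$ replaced by $\xi'_v$. Put $\mathcal F_v=\sigma(\xi_1,\dots,\xi_v,\xi'_v)$. Every bounded function $f$ of independent variables satisfies
\begin{equation}\label{eq:martingale}
\Var f=\frac12\sum_v\E\Bigl[\bigl(\E[f(\omega)-f(\omega^v)\mid\mathcal F_v]\bigr)^2\Bigr].
\end{equation}
Indeed, given $\xi_1,\dots,\xi_{v-1}$, the inner expectation is the difference of two independent copies of the $v$th increment of the Doob martingale of $f$. Let $\Delta_v=g(\omega,R)-g(\omega^v,R)$. Applying~\eqref{eq:martingale} to $f=\E[g\mid\omega]$ gives
\begin{equation}\label{eq:varF}
\Var\bigl(\E[g\mid\omega]\bigr)=\frac12\sum_v\E\Bigl[\bigl(\E[\Delta_v\mid\mathcal F_v]\bigr)^2\Bigr].
\end{equation}
We split $\Delta_v$ according to the layer in which the exploration first meets $v$, and use~\eqref{eq:martingale} once more for each layer.

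\medskip\noindent\textbf{The layers.}
Set $B_j=\emptyset$ for $j<0$. Let $\tau_j$ consist of $R$, $B_j$ and the cards on $B_j$. It determines $B_i$ for all $i\le j$. Fix a possible value of $\tau_{j-1}$. Given that $R$ and the cards on $B_{j-1}$ are as specified, this value occurs exactly when no site outside $B_{j-1}$ lists a site of $B_{j-2}$. Consequently:
\begin{quote}
$(*)$\quad Given $\tau_{j-1}$, the cards outside $B_{j-1}$ are independent, and each is distributed as a fresh card conditioned on its list avoiding $B_{j-2}$.
\end{quote}
For $0\le j\le h+1$, define the event
\[
A_{v,j}=\{v\notin B_{j-1},\text{ and the list of }\xi'_v\text{ avoids }B_{j-2}\},
\]
where the balls refer to $\omega$. These events decrease with $j$, and $A_{v,0}$ always holds. On $A_{v,j}$, the configurations $\omega$ and $\omega^v$ have the same $\tau_{j-1}$. In particular, $\Delta_v=0$ on $A_{v,h+1}$.

For $0\le j\le h$, both $A_{v,j}$ and $A_{v,j+1}$ are determined by $\tau_{j-1}$ and $\mathcal F_v$. For the latter, note that $v\in B_j$ exactly when $v$ is a root, lists a site of $B_{j-1}$, or is listed by such a site. Define
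\[
Y_{v,j}=\E[\Delta_v\mid\tau_{j-1},\mathcal F_v],\qquad
W_v=\sum_{j=0}^h\one[A_{v,j}\setminus A_{v,j+1}]\,Y_{v,j}.
\]
Then $|W_v|\le1$, and $W_v=0$ on $A_{v,h+1}$. By the tower property,
\begin{equation}\label{eq:tower}
\E[W_v\mid\mathcal F_v]=\E[\Delta_v\mid\mathcal F_v].
\end{equation}

\medskip\noindent\textbf{The contribution of one layer.}
Fix $j\le h$ and condition on $\tau_{j-1}$. For $v\notin B_{j-1}$, the event $A_{v,j}$ concerns only $\xi'_v$. By $(*)$, conditioning on it makes $\xi'_v$ an independent copy of $\xi_v$ under the conditional law. We may therefore apply~\eqref{eq:martingale} to $g$, as a function of the cards outside $B_{j-1}$, and obtain
\[
\frac12\sum_{v\notin B_{j-1}}\E\bigl[Y_{v,j}^2\mid\tau_{j-1},A_{v,j}\bigr]=\Var(g\mid\tau_{j-1})\le\frac14 .
\]
Multiplying the $v$th term by $\Pr[A_{v,j}\mid\tau_{j-1}]\le1$ and averaging gives $\sum_v\E[\one[A_{v,j}]Y_{v,j}^2]\le1/2$. The events in the definition of $W_v$ are disjoint, so
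\begin{equation}\label{eq:energy}
\sum_v\E[W_v^2]\le\frac{h+1}2.
\end{equation}

\medskip\noindent\textbf{Averaging over the roots.}
If $A_{v,h+1}$ fails, then some root is within distance $h$ of $v$ in $H(\omega)$ or in $H(\omega^v)$. For fixed sparse $\omega$ and $\omega^v$, this has probability at most $2s\varepsilon$ over $R$. Let $\beta_v$ be the probability, given $\mathcal F_v$, that $\omega$ or $\omega^v$ is not sparse. By~\eqref{eq:tower} and the Cauchy--Schwarz inequality,
\[
\bigl(\E[\Delta_v\mid\mathcal F_v]\bigr)^2
\le\Pr[\neg A_{v,h+1}\mid\mathcal F_v]\cdot\E[W_v^2\mid\mathcal F_v]
\le2s\varepsilon\,\E[W_v^2\mid\mathcal F_v]+\beta_v .
\]
There are at most $km$ sites, and $\E\beta_v\le2kmn^{-6}$ by~\eqref{eq:sparse}. Substituting into~\eqref{eq:varF} and using~\eqref{eq:energy} completes the proof.
\end{proof}

\begin{lemma}[Pairwise Arbitration]\label{lem:tournament}
Let $\rho_a$, for $a\in[r]$, and $\rho_{ab}=\rho_{ba}$, for $a<b$, be independent random variables. Let $F_1,\dots,F_r$ be events such that $F_a$ is determined by $\rho_a$ and $(\rho_{ab})_{b\ne a}$. If $\Pr[F_a]\ge q$ for all $a$, and $2^{1-r}\le q/2$, then $\Pr[F_a\cap F_b]\ge(q/(2r))^2$ for some $a\ne b$.
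\end{lemma}

\begin{proof}
Let $f_{ab}=\Pr[F_a\mid\rho_{ab}]$. Given $\rho_{ab}$, the events $F_a$ and $F_b$ are independent, so $\Pr[F_a\cap F_b]=\E[f_{ab}f_{ba}]$. Say that $a$ \emph{beats} $b$ if $f_{ab}>f_{ba}$, or if $f_{ab}=f_{ba}$ and $a<b$. This event depends only on $\rho_{ab}$. Let $p_{ab}$ be its probability. Since $p_{ab}+p_{ba}=1$,
\[
\prod_a\prod_{b\ne a}p_{ab}\le4^{-\binom r2}=\bigl(2^{1-r}\bigr)^r.
\]
Hence some $a$ beats all others with probability $\prod_{b\ne a}p_{ab}\le2^{1-r}\le q/2$. When $b$ beats $a$, we have $f_{ab}\le\sqrt{f_{ab}f_{ba}}$. By a union bound and Jensen's inequality,
\[
q\le\Pr[F_a]\le\frac q2+\sum_{b\ne a}\E\bigl[f_{ab}\,\one[b\text{ beats }a]\bigr]
\le\frac q2+\sum_{b\ne a}\sqrt{\Pr[F_a\cap F_b]} .
\]
One of the terms of the last sum is at least $q/(2r)$.
\end{proof}

\begin{theorem}[Time--Load Lower Bound]\label{thm:main}
For every $\gamma\in(0,1)$ there are an integer $k$ and a constant $\delta>0$ such that the following holds for all sufficiently large $m$, with $n=km-\binom k2$. Every $(T,L,\delta)$-algorithm for $G_{k,m}$ with $2\le T<\infty$ satisfies
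\[
\bigl(8(L+\log n)\bigr)^{\lfloor T/2\rfloor}>n^{1-\gamma}.
\]
\end{theorem}

\begin{proof}
Take the constants of Section~\ref{sec:construction} and suppose that~\eqref{eq:assume} holds. Let $\psi_a=\Pr[E_a\mid\omega_a]$. The variables $\psi_1,\dots,\psi_r$ are independent and lie in $[0,1]$. Each has mean at least $4q$ by Lemma~\ref{lem:chance}, so each is at least $2q$ with probability at least $2q$.

Fix $a$ and a value of $\omega_a$. By Lemma~\ref{lem:view}(1), Lemma~\ref{lem:variance} applies to the cliques outside $\Gamma_a$, with $g=\one[E_a]$. Here $R$ consists of the variables $R_{ij}$ whose pair meets $\Gamma_a$, and the roots are the at most $k^2$ anchors in $O_a$. Averaging the resulting bound over $\omega_a$ gives
\[
\E\Bigl[\bigl(\Pr[E_a\mid\omega]-\psi_a\bigr)^2\Bigr]=O(n^{-\gamma}\log n)=o(1).
\]
By Markov's inequality, $\Pr[E_a\mid\omega]\ge\psi_a-q$ for all $a$, except with probability $o(1)$. Therefore, with probability at least $(2q)^r-o(1)$ over $\omega$,
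\[
\Pr[E_a\mid\omega]\ge q\qquad\text{for all }a\in[r].
\]
Fix such an $\omega$. Let $\rho_a$ collect the $R_{ij}$ with $i,j\in\Gamma_a$, and let $\rho_{ab}$ collect those with $i\in\Gamma_a$ and $j\in\Gamma_b$. By~\eqref{eq:constants} and Lemma~\ref{lem:tournament}, two of the events $E_a$ occur together with conditional probability at least $(q/(2r))^2$.

By Lemmas~\ref{lem:spread} and~\ref{lem:view}(3), the probability that the anchors are distinct and the full execution elects at least two leaders is at least
\[
(2q)^r\left(\frac q{2r}\right)^2-o(1)=2\delta-o(1).
\]
For large $m$ this exceeds $\delta$, contradicting Lemma~\ref{lem:lazy}(2).
\end{proof}

\section{Weighted Tree-Intersection Leader Election}\label{sec:upper}

We now show that the logarithm in Theorem~\ref{thm:floor} and the exponent in Theorem~\ref{thm:main} are the right ones. Let $G$ be any graph of diameter at most two. Fix an integer $\ell\ge2$, and in this section let $h=\lceil\log_\ell n\rceil$.

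\subsection{How a Weighted Tree Is Constructed}

We keep the outline of~\cite{EKRT}. A few candidates with random ranks grow $\ell$-ary trees, nodes forward only the highest rank they know, and a backward pass reports collisions. The new part is the rule for growing a tree.

A \emph{weighted tree} starts with one \emph{token} of depth $0$ at its root node. A token of depth $t$ at node $x$ has \emph{weight} $b=\ell^{-t}$, \emph{stopping probability}
\[
\theta=\min\left\{1,\frac{\ell}{b\,d(x)}\right\},
\]
and \emph{mass} $\theta b=\min\{b,\ell/d(x)\}$. It takes two actions, with independent coins.
\begin{enumerate}
\item \emph{Probing.} It sends a \emph{probe} to each neighbor of $x$ independently with probability $\theta b$. Probes travel no further.
\item \emph{Splitting.} With probability $1-\theta$, it creates $\ell$ tokens of depth $t+1$ and sends each to an independent uniformly random neighbor of $x$.
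\end{enumerate}
Since $\ell^h\ge n$, a token of depth $h-1$ has $\theta=1$. So the tree is complete after $h$ rounds. Its \emph{footprint} is the set of nodes that hold one of its tokens or receive one of its probes.

\subsection{The Algorithm}

Algorithm~\ref{alg:main} runs $P$ phases. In each phase, every active candidate launches $K$ independent weighted trees. Let $p=2^{-9}$. We use two settings:
\[
\text{\emph{fast}: }\ P=1,\ K=\lceil4p^{-1}\ln n\rceil;\qquad\qquad
\text{\emph{light}: }\ P=\lceil40p^{-1}\ln n\rceil,\ K=1 .
\]

\begin{algorithm}[ht]
\caption{Weighted Tree-Intersection Leader Election (code for node $v$)}
\label{alg:main}
\small
\begin{algorithmic}[1]
\State With probability $\min\{1,3\ln n/n\}$, become an active candidate with a uniform rank $r_v\in[n^4]$
\For{each of $P$ phases}
  \State $r_{\max}\gets0$; discard all tokens
  \If{$v$ is active} $r_{\max}\gets r_v$; create $K$ tokens of depth $0$ and rank $r_v$
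  \EndIf
  \For{$t=1,\dots,h$}\Comment{expansion, one round per iteration}
    \State Let each token of depth $t-1$ and rank $r_{\max}$ at $v$ probe and split
    \For{each edge chosen by at least one probe or new token}
      \State Send $\langle\text{EXPLORE},r_{\max},c\rangle$, where $c\ge0$ counts the new tokens on that edge
    \EndFor
    \State Receive; store the new tokens and the arrival ports; raise $r_{\max}$ to any larger rank received
  \EndFor
  \For{$t=h,\dots,1$}\Comment{trace-back, one round per iteration}
    \State Send $\langle\text{REPLY},r_{\max}\rangle$ on each port on which an EXPLORE arrived in expansion round $t$
    \State Receive; raise $r_{\max}$ to any larger rank received
  \EndFor
  \If{$v$ is active and $r_{\max}>r_v$} become inactive
  \EndIf
\EndFor
\State Terminate as the leader if active, and as a non-leader otherwise
\end{algorithmic}
\end{algorithm}

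An edge carries at most one message per round in each direction. A message holds a rank and at most one counter, whose value is at most $K\ell^{h-1}\le Kn$. So the algorithm obeys the \textsf{CONGEST} restriction.

\subsection{Correctness and Complexity Analysis of Algorithm~\ref{alg:main}}

For the analysis, we sample each tree in full when it is launched. The execution follows this sample, except that a token which meets a higher rank does not act.

\begin{lemma}[Total Mass]\label{lem:mass}
The total mass $Z$ of the tokens of a weighted tree satisfies $\Pr[Z\ge1/2]\ge1/8$.
\end{lemma}

\begin{proof}
We show that the total mass of a token of weight $b$ and its descendants has mean $b$ and variance at most $b$, wherever the token is located. This is clear if $\theta=1$. Otherwise, use induction from the largest depth. Given a split and the locations of the children, the $\ell$ subtrees are independent, so their total mass has mean $b$ and variance at most $b$. Thus the mean is $\theta b+(1-\theta)b=b$. By the law of total variance, the variance is at most $(1-\theta)b+\theta(1-\theta)b^2\le b$. It follows that $\E Z=1$ and $\E Z^2\le2$. The Paley--Zygmund inequality gives $\Pr[Z\ge1/2]\ge\frac14(\E Z)^2/\E Z^2\ge\frac18$.
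\end{proof}

\begin{lemma}[Intersection Probability]\label{lem:intersect}
The footprints of two independent weighted trees, with arbitrary roots, intersect with probability at least $p$.
\end{lemma}

\begin{proof}
Condition on the tokens of both trees, but not on the probes. With probability at least $1/64$, both trees have total mass at least $1/2$. In that case, scale the masses down to obtain measures $\mu$ and $\nu$ on the nodes, each of total exactly $1/2$.

A node $w$ that holds a token of the first tree is in its footprint. Any other node $w$ receives a probe of that tree with probability at least $1-e^{-\mu(N[w])}\ge\frac34\mu(N[w])$. The same holds for the second tree and $\nu$. These events are independent over the nodes and the two trees. Since the diameter is at most two,
\[
\sum_w\mu(N[w])\,\nu(N[w])=\sum_{x,y}\mu(x)\nu(y)\,\bigl|N[x]\cap N[y]\bigr|\ge\frac14 .
\]
So the footprints intersect with conditional probability at least $1-e^{-9/64}>1/8$.
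\end{proof}

\begin{lemma}[Cost of One Tree]\label{lem:cost}
Fix a node $w$ and a root. Let $X$ be the number of tokens and probes of a weighted tree that are sent to $w$, and let $S$ be the number sent by $w$. Then $\E\bigl[e^{(X+S/\ell)/20}\bigr]\le e^2$.
\end{lemma}

\begin{proof}
Consider a token of weight $b$ at a node $x$. Let $X'$ count the tokens and probes that it and its descendants send to $w$. We show that $\E[(5/4)^{X'}]\le e^b$, by induction from the largest depth.

The token's own probes contribute a factor of at most $1+\theta b/4\le e^{\theta b/4}$, which settles the case $\theta=1$. If $\theta<1$, then $\ell/d(x)=\theta b$. Each child lands on $w$ with probability at most $1/d(x)$. Given a split, the children and their subtrees therefore contribute a factor of at most
\[
\left(\Bigl(1+\frac1{4d(x)}\Bigr)e^{b/\ell}\right)^{\ell}\le e^{\theta b/4+b}.
\]
Since $1-e^{-b}\ge b/2$ for $0\le b\le1$, we get
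\[
\E[(5/4)^{X'}]\le e^{\theta b/2}\bigl(\theta+(1-\theta)e^b\bigr)
=e^{b+\theta b/2}\bigl(1-\theta(1-e^{-b})\bigr)\le e^b .
\]
For the root token, this says that $\E[(5/4)^X]\le e$.

Now condition on all tokens and on the probes sent to $w$. This fixes $X$, and $w$ holds at most $X+1$ tokens. Each of them sends at most $\ell$ children and an independent binomial number of probes, with mean at most $\ell$. With $\lambda=1/20$, each contributes to the conditional expectation of $e^{\lambda S/\ell}$ a factor of at most $e^\lambda\exp(\ell(e^{\lambda/\ell}-1))\le e^{3\lambda}$. As $e^{4\lambda}<5/4$,
\[
\E\bigl[e^{\lambda(X+S/\ell)}\bigr]\le e^{3\lambda}\,\E\bigl[e^{4\lambda X}\bigr]\le e^2.\qedhere
\]
\end{proof}

\begin{lemma}[Elimination]\label{lem:elimination}
Suppose that the ranks are distinct. The candidate of highest rank stays active. If two candidates launch trees with intersecting footprints in the same phase, at least one of them becomes inactive in that phase.
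\end{lemma}

\begin{proof}
The first claim is immediate. Suppose that a token or probe of candidate $u$ reaches a node $w$ in the execution. Then a chain of EXPLORE messages leads from $u$ to $w$ in consecutive rounds. The trace-back follows this chain in reverse. So the final value of $r_{\max}$ at $u$ is at least the value at $w$ at the end of the expansion.

If $u$ stays active, every node that it reached must therefore end the expansion with $r_{\max}=r_u$. In particular, all its tokens acted, and it reached the whole footprint of each of its trees. Two candidates that stay active thus have disjoint footprints.
\end{proof}

\begin{theorem}[Safety and Liveness]\label{thm:correct}
In both settings, with probability $1-O(n^{-2})$, Algorithm~\ref{alg:main} elects exactly one leader and launches at most $Q$ trees. Here $Q=O(\log^2n)$ in the fast setting and $Q=O(\log n)$ in the light setting.
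\end{theorem}

\begin{proof}
Except with probability $O(n^{-2})$, there are between $1$ and $18\ln n$ candidates and their ranks are distinct. Condition on such an outcome. By Lemma~\ref{lem:elimination}, the highest candidate is elected.

In the fast setting, compare the $i$th tree of any other candidate with the $i$th tree of the highest candidate. By Lemma~\ref{lem:intersect}, all $K$ pairs are disjoint with probability at most $(1-p)^K\le n^{-4}$. Lemma~\ref{lem:elimination} and a union bound show that all other candidates become inactive, except with probability $n^{-3}$. At most $18K\ln n$ trees are launched.

In the light setting, consider a phase that starts with $a\ge2$ active candidates, and form $\lfloor a/2\rfloor\ge a/3$ disjoint pairs of them. Call each pair a \emph{trial}, and call it successful if the two footprints intersect. Given all earlier trials, a trial succeeds with probability at least $p$. Different successes eliminate different candidates, so there are fewer than $18\ln n$ successes in total. The probability that $P$ or more trials take place is therefore at most
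\[
\Pr[\operatorname{Bin}(P,p)\le20\ln n]\le n^{-5}.
\]
If there are fewer than $P$ trials, then some phase has none, and it starts with a single active candidate. Moreover, the phases with trials launch at most $3P$ trees in total, and the other phases launch at most $P$.
\end{proof}

\begin{theorem}[Complexity Bounds]\label{thm:upper}
For every integer $\ell\ge2$ and every $n$-node graph of diameter at most two, Algorithm~\ref{alg:main} elects exactly one leader w.h.p.\ within the following bounds. The hidden constants are absolute.
\begin{enumerate}
\item \textbf{Fast setting:} $2\lceil\log_\ell n\rceil$ rounds, load $O(\ell\log^2n)$, and $O(n\log^2n)$ messages.
\item \textbf{Light setting:} $O(\lceil\log_\ell n\rceil\log n)$ rounds, load $O(\ell\log n)$, and $O(n\log n)$ messages.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Time:} The algorithm takes $2hP$ rounds.

\medskip\noindent\textbf{Load:}
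Fix a node $w$, and let $Q$ be as in Theorem~\ref{thm:correct}. Let $\Lambda_w$ be the sum of the quantities $X+S/\ell$ of Lemma~\ref{lem:cost} over the first $Q$ trees launched, or over all trees if there are fewer. Each tree uses fresh coins, so $\E[e^{\Lambda_w/20}]\le e^{2Q}$. By Markov's inequality, $\Lambda_w\le40Q+60\ln n$, except with probability $n^{-3}$.

With probability $1-O(n^{-2})$, this holds for all $w$ together with the conclusion of Theorem~\ref{thm:correct}. Every EXPLORE carries a token or a probe and causes exactly one REPLY. So $w$ handles at most $2\ell\Lambda_w=O(\ell(Q+\log n))$ messages.

\medskip\noindent\textbf{Total Messages:}
On the same event, each node $w$ receives at most $\Lambda_w$ EXPLORE messages. The total is thus at most $2\sum_w\Lambda_w=O(n(Q+\log n))$.
\end{proof}

\begin{corollary}[The Trade-off at Diameter Two]\label{cor:tradeoff}
Consider algorithms that know $n$ and work on all graphs of diameter at most two. Let $\eta\in(0,1)$ be any constant.
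\begin{enumerate}
\item For fixed $T\ge2$, load $O(n^{1/\lfloor T/2\rfloor}\log^2n)$ is achievable in $T$ rounds w.h.p. Load $O(n^{1/\lfloor T/2\rfloor-\eta})$ is not achievable in $T$ rounds with error $o(1)$.
\item Let $L=L(n)$ satisfy $L=n^{o(1)}$ and $\log L/\log\log n\to\infty$. Load $L$ is achievable in $(2+o(1))\log_Ln$ rounds w.h.p. It is not achievable in $(2-\eta)\log_Ln$ rounds with error $o(1)$.
\item Load $O(\log n)$ is achievable in $O(\log^2n)$ rounds w.h.p. Load $o(\log n)$ is not achievable w.h.p.\ in any number of rounds.
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds in items 1 and 2, use the fast setting with $\ell=\lceil n^{1/\lfloor T/2\rfloor}\rceil$ and $\ell=\lfloor L/(C\log^2n)\rfloor$, respectively, where $C$ is a large constant. An algorithm violating either lower bound would have $(8(L+\log n))^{\lfloor T/2\rfloor}\le n^{1-\eta/2+o(1)}$. This contradicts Theorem~\ref{thm:main} with $\gamma=\eta/3$. Item 3 follows from the light setting with $\ell=2$ and from Theorem~\ref{thm:floor}.
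\end{proof}

\section{Related Work}\label{sec:related}

Most work on leader election counts messages in total. For complete graphs, Afek and Gafni~\cite{AG} proved trade-offs between rounds and total messages, and Kutten, Robinson, Tan and Zhu~\cite{KRTZ} sharpened them. Kutten et al.~\cite{KPPRT-TCS} showed that randomized implicit election takes $O(\sqrt n\log^{3/2}n)$ messages and constant time on these graphs, and that $\Omega(\sqrt n)$ messages are necessary. Their sampling of $\Theta(\log n)$ candidates with random ranks is the first step of Algorithm~\ref{alg:main}. For general graphs, a number of messages linear in the number of edges is necessary~\cite{KPPRT-JACM}. Gilbert, Robinson and Sourav~\cite{GRS} give bounds in terms of the mixing time, which can be polynomial in $n$ at diameter two.

The diameter-two case was singled out by Chatterjee, Pandurangan and Robinson~\cite{CPR}. They proved an $\Omega(n)$ lower bound on the total number of messages, and gave a two-round algorithm with $O(n\log^3n)$ messages that does not need to know $n$. Sadhukhan, Bhattacharya and Molla~\cite{SBM} improved its analysis to $O(n\log n)$. That algorithm rests on the fact that any two closed neighborhoods intersect. Lemma~\ref{lem:intersect} uses a weighted average of the same fact.

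The work closest to ours is~\cite{EKRT}, from which we take the time--load question and the outline of the algorithm. Its algorithms are for complete graphs. It also sketches a random-walk extension to general graphs and explains why that extension does not control the load. We know of no earlier sublinear upper bound or superconstant lower bound on the load of randomized election for the class of diameter-two graphs of known size. For gossip in complete networks, Haeupler and Malkhi~\cite{HM} relate the number of rounds to the number of communications in which a node takes part per round.

Limits of local algorithms on random graphs are often proved at radii for which neighborhoods are trees and are mostly disjoint, as in~\cite{GS}. Lemma~\ref{lem:variance} covers larger radii. Its starting identity~\eqref{eq:martingale} is the standard martingale decomposition behind the Efron--Stein inequality~\cite{ES}. The idea of exploiting a small probability of reading each variable comes from the revealment inequalities of Schramm and Steif~\cite{SS} and of O'Donnell, Saks, Schramm and Servedio~\cite{OSSS}. Small revealment alone would not suffice here, since Benjamini, Schramm and Wilson~\cite{BSW} compute balanced functions while reading each bit with vanishing probability. Our proof also uses the small depth of the exploration. Lemma~\ref{lem:tournament} is a many-party relative of the known fact that three parties with pairwise shared randomness cannot select exactly one of themselves uniformly~\cite{WSF}.

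\section{Discussion}\label{sec:discussion}

\noindent\textbf{Knowledge of the network size.}
Unlike the algorithm of~\cite{CPR}, ours uses $n$, and some such knowledge is necessary for low load. Suppose that an anonymous algorithm has no information about $n$ and succeeds on the triangle with probability greater than $4/9$. Three silent nodes succeed with probability at most $4/9$. So a node of degree two that hears nothing must eventually send, with some probability $\sigma>0$.

Run the algorithm, with random ports, on $(n-1)/2$ triangles that share one center. This graph has diameter two. Independently for each triangle, with probability at least $\sigma/2$, the coins and ports of its outer nodes direct one of their earliest messages to the center, unless the center writes to them first. In either case the center handles a message for that triangle. Its expected load is therefore $\Omega(n)$.

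\medskip\noindent\textbf{Total messages versus load.}
For the total number of messages, passing from diameter one to diameter two already costs a polynomial factor~\cite{CPR}. For the load with unrestricted time, this step costs only a logarithmic factor, and the polynomial jump comes at diameter three. In any fixed even number of rounds, however, diameter two is polynomially more expensive than diameter one.

\medskip\noindent\textbf{Open questions.}
\begin{itemize}
\item \emph{Lower-order factors:} Theorem~\ref{thm:main} determines the exponent. Is the optimal load for fixed $T$ within a polylogarithmic factor of $n^{1/\lfloor T/2\rfloor}$?
\item \emph{Time at the smallest load:} With load $O(\log n)$, Theorems~\ref{thm:main} and~\ref{thm:upper} place the optimal time between $\Omega(\log n/\log\log n)$ and $O(\log^2n)$. What is its order?
\item \emph{Regular graphs:} The graph of Theorem~\ref{thm:floor} is regular, while the degrees of $G_{k,m}$ differ by a factor of two. Does Theorem~\ref{thm:main} hold for regular graphs of diameter two?
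\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:lazy}}\label{app:lazy}

\noindent\textbf{Item 1.}
Every assigned port of $v$ accounts for a message that $v$ has handled or is sending in the current round. So when $v$ needs a new neighbor, it has at most $\min\{L,d(v)\}-1$ assigned ports, and its list contains an unassigned neighbor. The first message on an edge goes to a node in the sender's list. Hence every edge that is used belongs to the list graph.

\medskip\noindent\textbf{Item 2.}
Run the algorithm, with the freezing rule, under independent uniformly random port numberings at all nodes. The rule does not alter an execution of load at most $L$. So this run elects exactly one leader within $T$ rounds with probability at least $1-\delta$.

Fix the coins and the tie-breakers, which are almost surely distinct. Expose the port numberings only when needed, in the order used by the lazy execution. Each step asks either for the neighbor behind an unassigned port or for the port leading to an unassigned neighbor. Given the history, the answer is uniform among the unassigned neighbors or the unassigned ports, respectively.

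The same is true in the lazy execution. Its history depends on each random ordering only through the prefix inspected so far, and all entries of that prefix are already assigned. The remaining entries are in uniformly random order, so the first unassigned one is uniform among all unassigned ones. The two processes therefore have the same distribution.

\medskip\noindent\textbf{Item 3.}
Include the partial port assignment in the state of a node, and use induction on $t$. The initial state depends only on the node's coins and degree, and both are given by its card. For $t\ge1$, the state of $v$ after round $t$ is determined by its previous state, its card, the messages it receives, and their senders and tie-breakers. By item 1, each sender $u$ is a neighbor of $v$ in the list graph. What $u$ sends to $v$ is determined by the card of $u$ and its state after round $t-1$. In round $1$, the list of $u$ matters for this only through the position of $v$ in it. In later rounds, the whole list of $u$ lies in the ball of radius $t$ around $v$. Finally, this ball contains the balls of radius $t-1$ around $v$ and around each such $u$, so the induction hypothesis applies to all of them. \qed

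\end{document}
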